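\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defi}{Definition}[section]
\newtheorem{thm}[defi]{Theorem}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{cor}[defi]{Corollary}
\newtheorem{prop}[defi]{Proposition}
\theoremstyle{definition}
\newtheorem{rems}[defi]{Remarks}

\newcommand{\Al}{\mathcal{A}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\PEI}{\mathcal{P}_{\mathrm{EI}}}
\newcommand{\PDI}{\mathcal{P}_{\mathrm{DI}}}
\newcommand{\tl}{\widetilde{\lambda}}
\newcommand{\ls}{\lambda^{*}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\Hm}{H^{(m)}_{\lambda,t}}
\newcommand{\Hd}{\widetilde{H}_{\lambda,t}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{When do distances of branching processes converge\\ to those of their diffusion limits?}
\author{Claude}
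\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exact limits of the power divergences, of every real order, between two Galton-Watson processes with Poisson offspring and Poisson immigration which converge to Feller-type diffusions. Both drift parameters may differ. The limit equals the divergence between the two diffusions for all orders in $[0,1]$. By a discrete Hardy inequality, the same holds for all positive orders if the alternative has the smaller immigration. In the opposite direction it can fail: above a critical order the divergences of the branching processes grow exponentially, although that of the diffusions is finite. At the critical order itself they converge either to the diffusion value or to a strictly larger explicit value, and we decide which. Consequences for Bayesian decision making and importance sampling are given.
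\end{abstract}

\section{Introduction}

Many ``distances'' between probability measures $P_\Al$, $P_\Hy$ with densities $p_\Al$, $p_\Hy$ are transforms of the \emph{Hellinger integrals}
\[
H_\lambda(P_\Al\|P_\Hy):=\int p_\Al^{\lambda}\,p_\Hy^{1-\lambda}\,d\mu ,\qquad \lambda\in\R\setminus\{0,1\},
\]
where $H_\lambda=\infty$ if $\lambda>1$ and $P_\Al\not\ll P_\Hy$. Examples are the R\'enyi divergences and the \emph{power divergences} $I_\lambda:=(H_\lambda-1)/(\lambda(\lambda-1))$. The latter family contains Pearson's $\chi^2$-divergence $2I_2$ and is completed by the relative entropies $I_1:=I(P_\Al\|P_\Hy)$ and $I_0:=I(P_\Hy\|P_\Al)$; see Liese and Vajda \cite{LV}, Jacod and Shiryaev \cite{JS}, and van Erven and Harremo\"es \cite{EH}. Since $H_\lambda(P_\Al\|P_\Hy)=H_{1-\lambda}(P_\Hy\|P_\Al)$, it suffices to study $\lambda>0$.

A nearly critical Galton-Watson process with immigration (GWI) is routinely replaced by its Feller-type, or Cox-Ingersoll-Ross, diffusion limit. It is natural to ask whether this replacement preserves the distances between two competing models. Weak convergence alone gives only an inequality.

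The closest earlier work is that of Kammerer and Stummer \cite{KS10}. They consider two Poissonian GWI whose limit diffusions have the \emph{same} immigration parameter, in which case the Hellinger integrals obey a scalar recursion. They obtain upper and lower bounds for the limit of $H_\lambda$, $\lambda\in\,]0,1[$, and the exact limit of the relative entropy. The extended version \cite{KS20} also treats orders outside $[0,1]$, again with a common immigration parameter in the limit. For the diffusions themselves, the likelihood ratios and Laplace transforms we need go back to Yor \cite{Yor} and Pitman and Yor \cite{PY}; see also Hurd and Kuznetsov \cite{HK}, and Cherny and Urusov \cite{CU} for singularity after the first visit to zero. Related approximation questions have been studied by Drost et al.\ \cite{DAW} (limit experiments for Bernoulli offspring) and by Cozma and Reisinger \cite{CR} (exponential moments of Euler schemes).

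This paper has the following main goals:
\begin{enumerate}
\item[(MG1)] to compute the exact limit of the Hellinger integrals for every order and every time horizon, allowing different immigration parameters;
\item[(MG2)] to decide precisely when this limit is the Hellinger integral of the two diffusions;
\item[(MG3)] to indicate what the answer means for statistical procedures.
\end{enumerate}
The answer to (MG2) is governed by a critical order $\ls$, which depends on the behaviour of the GWI at population sizes of order one. Such sizes can decide the outcome even if neither diffusion ever reaches zero.

Several of our tools are borrowed. We use the classification of nonnegative matrices of Vere-Jones \cite{VJ}, and Lyapunov functions and Doob transforms as in the theory of Lamperti-type chains (see Denisov et al.\ \cite{DKW}). Discrete Hardy inequalities are commonly obtained from positive supersolutions (see Keller et al.\ \cite{KPP}). The phenomenon at $\lambda=\ls$ is analogous to the point interactions created by zero-energy resonances (Albeverio et al.\ \cite{AGHH}) and to the reflected limits of critical wetting models (Deuschel et al.\ \cite{DGZ}).

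Section \ref{sec2} contains the setup and the Hellinger integrals of the diffusions. The critical order is analysed in Section \ref{sec3}. Section \ref{sec4} presents the main theorem, which achieves (MG1) and (MG2), and Section \ref{sec5} adds the relative entropy. Section \ref{sec6} deals with (MG3). The longer proofs are given in the Appendix.

\section{Process setup and first basic result}\label{sec2}

The subscript $\bullet$ stands for the alternative $\Al$ or the hypothesis $\Hy$. Fix $y_0>0$ and $t>0$, and let $\tP_{\bullet,t}$ be the law on $[0,t]$ of the nonnegative solution of
\begin{equation}\label{sde}
dY_s=(\eta_\bullet-\kappa_\bullet Y_s)\,ds+\sqrt{Y_s}\,dW_s,\qquad Y_0=y_0 .
\end{equation}
We always assume $\kappa_\Al,\kappa_\Hy\ge0$ and distinguish two parameter constellations:
\begin{itemize}
\item $\PEI$ (equal immigration): $\eta_\Al=\eta_\Hy\ge0$;
\item $\PDI$ (different immigration): $\eta_\Al,\eta_\Hy>0$ and $\eta_\Al\ne\eta_\Hy$.
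\end{itemize}
We use the approximation scheme of \cite{KS10}. For large $m\in\N$, take the GWI whose offspring and immigration are Poisson distributed with means $\beta_\bullet^{(m)}:=1-\kappa_\bullet/m$ and $\beta_\bullet^{(m)}\eta_\bullet$. Thus, given $X_k=x$, the next generation size $X_{k+1}$ is Poisson with mean $\beta_\bullet^{(m)}(x+\eta_\bullet)$. The initial size $X_0=X_0^{(m)}$ is deterministic, with $X_0^{(m)}/m\to y_0$. Let $P^{(m)}_{\bullet,t}$ be the law of $(X_0,\dots,X_{\lfloor mt\rfloor})$. We wish to compare
\[
\Hm:=H_\lambda\big(P^{(m)}_{\Al,t}\,\big\|\,P^{(m)}_{\Hy,t}\big)\qquad\text{and}\qquad
\Hd:=H_\lambda\big(\tP_{\Al,t}\,\big\|\,\tP_{\Hy,t}\big).
\]
A common diffusion parameter $\sigma$ as in \cite{KS10} is covered by replacing $(\eta_\bullet,\kappa_\bullet,t)$ with $(\eta_\bullet/\sigma^2,\kappa_\bullet/\sigma^2,\sigma^2t)$.

Under either law, $(X_{\lfloor ms\rfloor}/m)_{s\le t}$ converges weakly in the Skorokhod space to $\tP_{\bullet,t}$ \cite[Theorem 5.1]{KS10}. On a Polish space, R\'enyi divergences of positive order, including the relative entropy, are jointly weakly lower semicontinuous \cite[Theorem 19]{EH}. Hence
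\begin{equation}\label{lsc}
\limsup_{m\to\infty}\Hm\le\Hd\quad(0<\lambda<1),\qquad
\liminf_{m\to\infty}\Hm\ge\Hd\quad(\lambda>1).
\end{equation}

\begin{defi}\label{def1}
Write $\av{c}:=\lambda c_\Al+(1-\lambda)c_\Hy$ and $a_\bullet:=\eta_\bullet-\frac12$. Put $\eta_\lambda:=\av{\eta}$, $a_\lambda:=\av{a}$, $\kappa_\lambda:=\av{\kappa}$, $L_\lambda:=\av{\kappa^2}$, and
\[
S(t):=\frac{\sinh(t\sqrt{L_\lambda}/2)}{\sqrt{L_\lambda}},\qquad
D(t):=\cosh(t\sqrt{L_\lambda}/2)+\kappa_\lambda S(t),
\]
read as entire functions of $L_\lambda\in\R$. Let $t_\lambda\in\,]0,\infty]$ be the first positive zero of $D$. For $t<t_\lambda$ put
\[
V_{\lambda,t}:=D(t)^{-2\eta_\lambda}\exp\Big\{\av{\kappa\eta}\,t+\lambda(\lambda-1)(\kappa_\Al-\kappa_\Hy)^2\,y_0\,\frac{S(t)}{D(t)}\Big\},
\qquad \zeta:=\frac{y_0}{S(t)D(t)} .
\]
On $\PDI$ define
\[
\tl:=\begin{cases}
1,&\text{if } a_\Al\le0,\\
a_\Hy^2/(a_\Hy^2-a_\Al^2),&\text{if } 0<a_\Al<|a_\Hy|,\\
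\infty,&\text{if } a_\Al>0\text{ and }a_\Al\ge|a_\Hy|,
\end{cases}
\]
and, for real $\lambda$ with $0<\lambda\le\tl$,
\[
\nu_\lambda:=2\sqrt{\av{a^2}},\qquad \theta^{\pm}:=-a_\lambda\pm\frac{\nu_\lambda}{2},\qquad
M^{\pm}_{\lambda,t}:=e^{-\zeta}\,\zeta^{\theta^\pm}\sum_{j=0}^\infty\frac{\Gamma(j+1-\theta^{\mp})}{\Gamma(j+1\pm\nu_\lambda)}\,\frac{\zeta^j}{j!}.
\]
Here $M^-_{\lambda,t}$ is used only if $\lambda>1$ and $\nu_\lambda<1$. On $\PEI$ put $\tl:=\infty$.
\end{defi}

Notice that $S$ stays positive up to and including the first zero of $D$, and that $t_\lambda=\infty$ if $\lambda\le1$ or $\kappa_\Al\ge\kappa_\Hy$. The identity
\begin{equation}\label{var}
a_\lambda^2-\av{a^2}=\lambda(\lambda-1)(\eta_\Al-\eta_\Hy)^2
\end{equation}
shows that on $\PDI$ the number $a_\lambda$ keeps the sign of $a_\Al$ for $1<\lambda\le\tl$, and that
\begin{equation}\label{signs}
\theta^-<0<\theta^+\quad(0<\lambda<1),\qquad \theta^-\le\theta^+<0\quad(1<\lambda\le\tl).
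\end{equation}
The following is a consequence of the classical formulae mentioned in the introduction. We derive it in Appendix \ref{appA}.

\begin{prop}\label{propdiff}
Let $\lambda\in\,]0,\infty[\,\setminus\{1\}$. Then $\Hd<\infty$ if and only if $\lambda\le\tl$ and $t<t_\lambda$. In that case $\Hd=V_{\lambda,t}$ on $\PEI$, and $\Hd=V_{\lambda,t}\,M^+_{\lambda,t}$ on $\PDI$.
\end{prop}

\section{Detailed analysis of the critical order}\label{sec3}

The dependence of $\Hm$ on $m$ can be separated from the effect of the immigration. Define on $\N_0$ the kernel
\[
K(x,y)=K_\lambda(x,y):=e^{-x-\eta_\lambda}\,\frac{g(x)^y}{y!},\qquad g(x):=(x+\eta_\Al)^\lambda(x+\eta_\Hy)^{1-\lambda}.
\]
It is the weighted geometric mean of the transition kernels of two \emph{critical} GWI. We write $Kh(x):=\sum_yK(x,y)h(y)$. Define $L^{(m)}$ by $\av{\log\beta^{(m)}}=-\kappa_\lambda/m-L^{(m)}/(2m^2)$, so that $L^{(m)}\to L_\lambda$. In step $m$, the weighted geometric mean of the two transition kernels is
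$K(x,y)\exp\{(\kappa_\lambda x+\av{\kappa\eta})/m+y\av{\log\beta^{(m)}}\}$. With $n=\lfloor mt\rfloor$ and $x_0=X_0^{(m)}$, this gives
\begin{equation}\label{pathsum}
\begin{gathered}
\Hm=\sum_{x_1,\dots,x_n}G^{(m)}\prod_{k=1}^nK(x_{k-1},x_k),\\
G^{(m)}:=\exp\Big\{\av{\kappa\eta}\frac nm+\kappa_\lambda\frac{x_0-x_n}{m}-\frac{L^{(m)}}{2m^2}\sum_{k=1}^nx_k\Big\}.
\end{gathered}
\end{equation}

\begin{defi}
On $\PDI$, the Hellinger integral of one finite excursion from zero is
\[
\Ex_\lambda:=\sum_{j\ge1}\ \sum_{x_1,\dots,x_{j-1}\ge1}K(0,x_1)K(x_1,x_2)\cdots K(x_{j-1},0)\ \in\ ]0,\infty],
\]
the term $j=1$ being $K(0,0)$. The growth rate and the critical order are
\[
\rho_\lambda:=\lim_{j\to\infty}K^j(0,0)^{1/j},\qquad
\ls:=\sup\{\lambda\in\R:\ 1\le\lambda\le\tl,\ \Ex_\lambda\le1\}.
\]
On $\PEI$ we put $\ls:=\infty$.
\end{defi}

The set defining $\ls$ contains $1$, because $\Ex_1$ is a probability. By supermultiplicativity, the limit $\rho_\lambda$ exists and equals $\sup_jK^j(0,0)^{1/j}$. It is finite since $K1$ is bounded. None of these quantities depends on $\kappa_\Al$, $\kappa_\Hy$, $y_0$ or $t$.

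The key to the location of $\ls$ is the following Hardy inequality in supersolution form.

\begin{thm}\label{hardy}
Let $p>0$, $z:=x+\frac12$ and $h_p(y):=\frac1{\Gamma(p)}\int_0^1(1-r)^ye^{-r}r^{p-1}\,dr$. Then for all $x\in\N_0$
\[
e^{-z-p}\sum_{y=0}^\infty\frac{1}{y!}\Big(z+p+\frac{p^2}{2(z+2p)}\Big)^{y}\,h_p(y)\ <\ h_p(x).
\]
\end{thm}

The term $p^2/(2(z+2p))$ is asymptotic to $p^2/(2x)$, the classical Hardy weight of the generator $\frac x2f''+(p+\frac12)f'$. So the full continuous constant is available for the Poisson kernel. This yields part (c) of the next result.

\begin{thm}\label{order}
On $\PDI$ the following assertions hold.
\begin{enumerate}
\item[(a)] $\ls$ is finite and $\Ex_{\ls}\le1$. For $0<\lambda<\ls$ one has $\Ex_\lambda<1$, and for $\ls<\lambda\le\tl$ one has $\rho_\lambda>1$.
\item[(b)] If $\eta_\Al>\frac12$, then $\ls>1$. If $\ls<\tl$, then $\Ex_{\ls}=1$.
\item[(c)] If $\eta_\Al<\eta_\Hy$, then $\ls=\tl$.
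\item[(d)] For all $\lambda>0$,
\begin{equation}\label{rhobound}
\log\rho_\lambda\ \ge\ \frac{\eta_\Al^\lambda\,\eta_\Hy^{1-\lambda}}{2e}-\eta_\lambda ,
\end{equation}
and $\ls<\lambda$ whenever the right-hand side is positive. If $\eta_\Al>\eta_\Hy$ and $\eta_\Al+\eta_\Hy\ge1$, then $1<\ls<\infty=\tl$.
\end{enumerate}
\end{thm}

Both theorems are proved in Appendix \ref{appB}.

\section{Hellinger integrals in the diffusion limit}\label{sec4}

We can now state the main result. Its proof is given in Appendix \ref{appC}.

\begin{thm}\label{main}
For all constellations in $\PEI\cup\PDI$, all $\lambda\in\,]0,\infty[\,\setminus\{1\}$, all $y_0>0$ and all $t>0$, the sequence $\Hm$ has a limit in $]0,\infty]$.
\begin{enumerate}
\item[(a)] \textbf{(Explosion)} If $t<t_\lambda$ and $\ls<\lambda\le\tl$, then $\Hd<\infty$, but
\[
\lim_{m\to\infty}\frac1m\log\Hm\ =\ t\log\rho_\lambda\ >\ 0 .
\]
\item[(b)] \textbf{(Resonance)} If $t<t_\lambda$, $\lambda=\ls$ and $0<\nu_\lambda<1$, then
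\[
\Hd=V_{\lambda,t}\,M^+_{\lambda,t}\ <\ \lim_{m\to\infty}\Hm=V_{\lambda,t}\,M^-_{\lambda,t}\ <\ \infty .
\]
\item[(c)] \textbf{(Agreement)} In all other cases, $\lim_{m\to\infty}\Hm=\Hd$.
\end{enumerate}
\end{thm}

Together with Theorem \ref{order}, this shows that the two models play very different roles.

\begin{cor}\label{asym}
(a) If $\eta_\Al\le\eta_\Hy$, then $\Hm\to\Hd$ for all $\lambda\in\,]0,\infty[\,\setminus\{1\}$ and all $t>0$.

\noindent (b) If $\eta_\Al>\eta_\Hy$ and $\eta_\Al+\eta_\Hy\ge1$, then $1<\ls<\infty$. For all $\lambda>\ls$ and $t<t_\lambda$, the value $\Hd$ is finite whereas $\Hm$ grows exponentially in $m$.
\end{cor}

\begin{rems}
(i) On $\PEI$, which is the setting of \cite{KS10,KS20}, the limit is the elementary expression $V_{\lambda,t}$ for $t<t_\lambda$, and infinite otherwise. This replaces the bounds given there by the exact value.

(ii) Resonance does occur. If $\eta_\Al>\eta_\Hy>0$ and $\eta_\Al+\eta_\Hy=1$, then $\nu_\lambda=\eta_\Al-\eta_\Hy\in\,]0,1[$ for all $\lambda$. It also occurs for strictly positive diffusions with equivalent laws. For $(\eta_\Al,\eta_\Hy)=(0.6,0.5)$ one has $\nu_\lambda^2=\lambda/25$, and \eqref{rhobound} gives $\ls<25$. In contrast, if $\eta_\Al>\eta_\Hy$ and $\eta_\Al\ge1$, then $\nu_{\ls}\ge1$ and agreement holds at $\ls$.

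(iii) The proof identifies the excess $V_{\lambda,t}(M^-_{\lambda,t}-M^+_{\lambda,t})$. It is carried by those paths of a Feller diffusion with immigration $(1-\nu_\lambda)/2$ which are reflected at zero before time $t$.

(iv) Corollary \ref{asym} leaves out the region $\eta_\Al>\eta_\Hy$, $\eta_\Al+\eta_\Hy<1$. There $\tl$ is finite, and agreement holds for all positive orders and all horizons if and only if $\Ex_{\tl}\le1$. Whenever $\ls<\tl$, the critical order is the unique root of $\Ex_\lambda=1$ in $]1,\tl[$. We have no closed form for this root.
\end{rems}

\section{Power divergences and relative entropy}\label{sec5}

Theorem \ref{main} translates directly to power divergences and R\'enyi divergences of all orders $\lambda\notin\{0,1\}$. At the two remaining orders there is no anomaly.

\begin{thm}\label{kl}
On $\PEI\cup\PDI$, for all $t>0$,
\[
\lim_{m\to\infty}I\big(P^{(m)}_{\Al,t}\,\big\|\,P^{(m)}_{\Hy,t}\big)=I\big(\tP_{\Al,t}\,\big\|\,\tP_{\Hy,t}\big).
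\]
The limit is infinite if and only if $\eta_\Al\ne\eta_\Hy$ and $\eta_\Al\le\frac12$.
\end{thm}

The proof, in Appendix \ref{appD}, rests on the strict inequality $\ls>1$. Consequently, all power divergences of order $\lambda\in[0,1]$ are preserved by the diffusion approximation.

\section{Applications}\label{sec6}

Let $Z^{(m)}:=dP^{(m)}_{\Al,t}/dP^{(m)}_{\Hy,t}$, and let $Z$ be the density of the absolutely continuous part of $\tP_{\Al,t}$ with respect to $\tP_{\Hy,t}$. Consider a Bayesian decision between $\Hy$ and $\Al$, and let $\Lambda_\bullet>0$ be the prior probability of $\bullet$ multiplied by the loss of wrongly rejecting it. The Bayes risk is $E_\Hy\min\{\Lambda_\Hy,\Lambda_\Al Z^{(m)}\}$; cf.\ \cite[Section 7]{KS10}.

\begin{cor}
On $\PEI\cup\PDI$, $Z^{(m)}$ converges in law to $Z$ under $\Hy$. In particular, the Bayes risks converge to those of the diffusion models.
\end{cor}

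\begin{proof}
Since $E_\Hy Z^{(m)}=1$, the sequence is tight and its powers of order $\lambda\in\,]0,1[$ are uniformly integrable. By Theorem \ref{main}(c), every limit point has the same Mellin transform on $]0,1[$ as $Z$. This determines its law on $]0,\infty[$, hence on $[0,\infty[$.
\end{proof}

For importance sampling the situation is different. If $\Al$ is simulated by reweighting paths drawn under $\Hy$, the weights have variance $H^{(m)}_{2,t}-1$. Take $\eta_\Al=11$, $\eta_\Hy=1$ and $\kappa_\Al=\kappa_\Hy$. The diffusion approximation predicts a finite variance for every $t$. However, \eqref{rhobound} gives $\log\rho_2\ge121/(2e)-21>1.25$, so the true variance exceeds $e^{1.25\,mt}$ for all large $m$.

\appendix
\section{Proofs and auxiliary lemmas}

The letters $c,C$ denote positive constants which may change from line to line. We abbreviate $\nu=\nu_\lambda$.

\subsection{Proof for Section \ref{sec2}}\label{appA}

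Let $T$ be the first zero of the canonical path $Y$. For $\eta>0$ let $\mathbf P^\eta$ be the law of the solution of $dY=\eta\,ds+\sqrt Y\,dW$, $Y_0=y_0$. For $\eta\le0$ let $\mathbf P^\eta$ be the law of the solution stopped at $T$. Recall that for \eqref{sde} one has $T=\infty$ a.s.\ if $\eta_\bullet\ge\frac12$, while $\{T<t\}$ has positive probability if $\eta_\bullet<\frac12$. Moreover $Y_t>0$ a.s.\ if $\eta_\bullet>0$ (cf.\ \cite[Chapter XI]{RY}). Put
\[
G:=\exp\Big\{\av{\kappa\eta}t+\kappa_\lambda(y_0-Y_t)-\frac{L_\lambda}2\int_0^tY_s\,ds\Big\},\qquad
\Phi(\theta):=\mathbf E^{\eta_\lambda+\theta}\big[(Y_t/y_0)^{-\theta}\,G\big].
\]
Note that $\eta_\lambda+\theta^\pm=(1\pm\nu)/2$.

\begin{proof}[Proof of Proposition \ref{propdiff}]
\emph{Step 1: likelihoods.} On $\PEI$, Girsanov's theorem gives
$d\tP_{\bullet,t}/d\mathbf P^{\eta}=\exp\{\kappa_\bullet\eta t+\kappa_\bullet(y_0-Y_t)-\frac12\kappa_\bullet^2\int_0^tY_s\,ds\}$, so $\Hd=\Phi(0)$.

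Now consider $\PDI$. Apply Girsanov's theorem up to the exit times from compact subsets of $]0,\infty[$, and use $d\log Y=(dY-\frac12ds)/Y$. For any real $\eta=a+\frac12$ and any $\kappa$, the law with drift $\eta-\kappa Y$ then has on $\{T>t\}$ the $\mathbf P^{1/2}$-density
\begin{equation}\label{gir}
\Big(\frac{Y_t}{y_0}\Big)^{a}\exp\Big\{\kappa\eta t+\kappa(y_0-Y_t)-\frac{a^2}2\int_0^t\frac{ds}{Y_s}-\frac{\kappa^2}2\int_0^tY_s\,ds\Big\}.
\end{equation}

On $\{T\le t\}$ the two laws are mutually singular. Indeed, $T=t$ has probability zero. Started from zero, the solution of \eqref{sde} satisfies $EY_s=\eta_\bullet s+O(s^2)$ and $\mathrm{Cov}(Y_r,Y_s)=O(r^2)$ for $r\le s\le1$. So, given $T<t$, the average $J^{-1}\sum_{j\le J}2^jY_{T+2^{-j}}$ has variance $O(1/J)$. It therefore tends a.s.\ to $\eta_\bullet$ as $J$ runs through the squares, and this limit depends only on the path up to time $t$.

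It follows that $\Hd=\infty$ if $\lambda>1$ and $\eta_\Al<\frac12$. In all other cases $\{T\le t\}$ contributes nothing, and
\begin{equation}\label{Hformula}
\Hd=\mathbf E^{1/2}\Big[\Big(\frac{Y_t}{y_0}\Big)^{a_\lambda}G\,\exp\Big\{-\frac{\av{a^2}}2\int_0^t\frac{ds}{Y_s}\Big\}\Big].
\end{equation}
In these cases $\lambda>\tl$ means $\av{a^2}<0$. Under $\mathbf P^{1/2}$ we may write $4Y=|B|^2$ with a planar Brownian motion $B$. Restrict \eqref{Hformula} to the event that $B$ stays in a large disc and $|B_t|\ge1$. There the first two factors are bounded below. The heat kernel of the disc is positive and continuous, and $|b|^{-2}$ is not integrable at $0\in\R^2$. So $\int_0^tds/Y_s$ has infinite expectation on this event, and $\Hd=\infty$.

For $\lambda\le\tl$, compare \eqref{Hformula} with \eqref{gir} for $a=\pm\nu/2$, $\kappa=0$. For either sign,
\begin{equation}\label{both}
\Hd=\mathbf E^{(1\pm\nu)/2}\big[(Y_t/y_0)^{-\theta^\pm}G\,;\ T>t\big].
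\end{equation}
In particular $\Hd=\Phi(\theta^+)$.

\emph{Step 2: evaluation.} Let $t<t_\lambda$, $v\ge0$ and $\eta':=\eta_\lambda+\theta\ge0$. The function $D_v:=D+vS$ is positive on $[0,t]$, and $\psi:=2D_v'/D_v$ solves
\begin{equation}\label{ric}
\psi'=\tfrac12(L-\psi^2),\qquad\psi(0)=r,
\end{equation}
with $L=L_\lambda$ and $r=\kappa_\lambda+v$. By It\^o's formula,
$D_v(t-s)^{-2\eta'}\exp\{-\psi(t-s)Y_s-\frac{L_\lambda}2\int_0^sY_u\,du\}$ is a local $\mathbf P^{\eta'}$-martingale. It is a martingale, because the associated change of measure only adds a linear drift, which causes no explosion. Since $\psi=2S'/S-1/(SD_v)$, taking expectations yields
\[
\mathbf E^{\eta'}\big[G\,e^{-vY_t}\big]=V_{\lambda,t}\,D(t)^{-2\theta}\,e^{-\zeta}\sum_{j\ge0}\frac{\zeta^j}{j!}\Big(1+v\,\frac{S(t)}{D(t)}\Big)^{-2\eta'-j}.
\]
For $\theta=v=0$ this gives $\Phi(0)=V_{\lambda,t}$ on $\PEI$. For $\eta'>0$ the right-hand side is the Laplace transform of a mixture of gamma laws. Integrating $(y/y_0)^{-\theta}$ against it gives $\Phi(\theta^+)=V_{\lambda,t}M^+_{\lambda,t}$. Likewise $\Phi(\theta^-)=V_{\lambda,t}M^-_{\lambda,t}$ if $\lambda>1$ and $\nu<1$. All arguments of $\Gamma$ are positive by \eqref{signs}.

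Finally let $t\uparrow t_\lambda<\infty$. Then $V_{\lambda,t}e^{-\zeta}D^{2\eta_\lambda}=\exp\{\av{\kappa\eta}t+y_0(\kappa_\lambda-2S'/S)\}$ has a positive limit. The series in $M^+_{\lambda,t}$, and $e^\zeta$ in the case $\PEI$, grows faster than any power of $1/D$. So $\Hd\to\infty$. As $\lambda>1$ here, $\Hd$ is nondecreasing in $t$ and hence infinite for $t\ge t_\lambda$.
\end{proof}

For $1<\lambda\le\tl$ and $t<t_\lambda$ on $\PDI$, formula \eqref{both} and $\theta^-<0$ also show
\begin{equation}\label{minus}
\Phi(\theta^-)=\Hd\quad\text{if }\nu=0\text{ or }\nu\ge1,\qquad
\Phi(\theta^-)=V_{\lambda,t}M^-_{\lambda,t}>\Hd\quad\text{if }0<\nu<1 .
\end{equation}
Indeed, under $\mathbf P^{(1-\nu)/2}$ zero is not reached if $\nu=0$, is absorbing if $\nu\ge1$, and is reached and left again if $0<\nu<1$.

\subsection{Tools and proofs for Section \ref{sec3}}\label{appB}

We work on $\PDI$, where all entries of $K$ are positive. We use three standard facts.
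\begin{enumerate}
\item[(p-i)] $\sum_jK^j(0,0)<\infty$ iff $\Ex_\lambda<1$, and $\rho_\lambda>1$ iff $\Ex_\lambda>1$. This follows from the renewal identity $\sum_jK^j(0,0)s^j=\sum_i\Ex_\lambda(s)^i$, where $\Ex_\lambda(s)$ gives an excursion of length $j$ the extra weight $s^j$.
\item[(p-ii)] If $Kh<h$ for some positive $h$, then $\Ex_\lambda<1$. Indeed, $\Ex_\lambda$ is the probability of return to $0$ for the strictly substochastic kernel $K(x,y)h(y)/h(x)$.
\item[(p-iii)] If $\Ex_\lambda=1$, let $h(x)$ be the total $K$-weight of the paths from $x$ up to their first visit to $0$ at a positive time. Then $h(0)=1$, $0<h(x)\le1/K(0,x)$ and $Kh=h$. The kernel $K(x,y)h(y)/h(x)$ is stochastic and recurrent.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{hardy}]
Put $\phi:=p^2/(2(z+2p))$, $w:=z+1+p/2$ and $b:=p/2+\phi$. Summing under the integral, we see that the left-hand side equals
\begin{equation}\label{h1}
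\frac{e^\phi}{\Gamma(p)}\int_0^1e^{-(w+b)r}r^{p-1}\,dr\ <\ e^\phi\,(w+b)^{-p}.
\end{equation}
In $h_p(x)$ substitute $r=1-e^{-s}$. We have $r/s\ge e^{-s/2}$, and $s/r=\sum_kr^k/(k+1)\ge e^{r/2}$. Hence $r^{p-1}\ge s^{p-1}e^{-ps/2}e^{r/2}$, and
\[
h_p(x)\ge\frac1{\Gamma(p)}\int_0^\infty s^{p-1}e^{-ws}\exp\big\{\tfrac12(s-1+e^{-s})\big\}\,ds .
\]
Under the gamma law with shape $p$ and rate $w$, the mean of $s-1+e^{-s}$ is
\[
\frac pw-1+\Big(1+\frac1w\Big)^{-p}\ \ge\ p\Big[\frac1w-\log\Big(1+\frac1w\Big)\Big]\ \ge\ \frac{p}{2w(w+1)} .
\]
Jensen's inequality gives $h_p(x)\ge w^{-p}\exp\{p/(4w(w+1))\}$. By \eqref{h1}, it remains to show
\begin{equation}\label{h2}
\frac\phi p-\log\Big(1+\frac bw\Big)\ \le\ \frac1{4w(w+1)} .
\end{equation}
Since $\phi\le p/4$, we have $\log(1+b/w)\ge b/(w+b/2)\ge b/(z+1+p)$. So the left-hand side of \eqref{h2} is at most
\[
\frac{p\,(1-2p)}{2(z+2p)(z+1+p)} .
\]
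This settles $p\ge\frac12$. For $p<\frac12$, as $w\le z+1+p$, it suffices that $2p(1-2p)(w+1)\le z+2p$. This is the sum of the inequalities $2p(1-2p)(z+1)\le(z+1)/4\le z$ and $2p(1-2p)(1+p/2)\le2p$.
\end{proof}

Put $u_{\theta,s}(x):=(x+2)^\theta(\log(x+2))^s$. We call $h:\N_0\to\,]0,\infty[$ \emph{$\theta$-regular} if $h(x)=c\,u_{\theta,s}(x)(1+O(1/x))$ for some $c>0$ and $s\in\R$. Let $N_z$ be Poisson with mean $z$, and put $\widehat h(z):=Eh(N_z)$. Finally let
\[
\Xi(\theta):=\tfrac12\big[(\theta+a_\lambda)^2-\av{a^2}\big],
\]
which equals $\frac12(\theta-\theta^+)(\theta-\theta^-)$ for $\lambda\le\tl$.

\begin{lem}\label{expand}
(a) For $u=u_{\theta,s}$ and $\ell=\log(x+2)$, locally uniformly in $\lambda$,
\[
\frac{Ku(x)}{u(x)}=1+\frac1x\Big[\Xi\Big(\theta+\frac s\ell\Big)-\frac{s}{2\ell^2}\Big]+O(x^{-2})\qquad(x\to\infty).
\]
Changing $u$ at finitely many points changes $Ku(x)$ by an exponentially small amount.

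\noindent (b) If $h$ is $\theta$-regular, then $\vartheta(z):=z\widehat h'(z)/\widehat h(z)$ is bounded on $[0,\infty[$ and tends to $\theta$ as $z\to\infty$.
\end{lem}

\begin{proof}
We have $u^{(j)}(z)=O(u(z)z^{-j})$. The central moments of $N_z$ of orders $2,3,4$ are $z$, $z$, $3z^2+z$, and the event $|N_z-z|>z/2$ has exponentially small probability. Taylor's formula gives
\[
\widehat u(z)=u(z)+\tfrac z2u''(z)+O(u(z)z^{-2}),\qquad
E[(N_z-z)u(N_z)]=zu'(z)+O(u(z)z^{-1/2}).
\]
Further, $Ku(x)=e^{g(x)-x-\eta_\lambda}\,\widehat u(g(x))$, and by \eqref{var}
\[
g(x)=x+\eta_\lambda+\frac{a_\lambda^2-\av{a^2}}{2x}+O(x^{-2}).
\]
Hence $Ku=u+\frac{a_\lambda^2-\av{a^2}}{2x}u+\eta_\lambda u'+\frac x2u''+O(ux^{-2})$, which is the expansion in (a). The last claim of (a) holds because $K(x,y)$ decays exponentially in $x$ for fixed $y$.

For (b), use $z\widehat h'(z)=E[(N_z-z)h(N_z)]$. A perturbation of $u$ of size $O(u(x)/x)$ changes this expectation by $O(u(z)z^{-1/2})$, and changes $\widehat u(z)$ by $O(u(z)/z)$. So $\vartheta(z)\to\theta$. Boundedness follows by continuity.
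\end{proof}

\begin{lem}\label{patch}
Let $r>0$ satisfy $\sum_jr^{-j}K^j(0,0)<\infty$. Let $u,v$ be positive and polynomially bounded, with $v/u\to\infty$. Suppose that $Ku<ru$ and $Kv<rv$ outside a finite set $F$. Then there is a positive $h$ with $Kh<rh$ on all of $\N_0$ and $h=Cu$ outside a finite set.
\end{lem}

\begin{proof}
Put $J:=K/r$ and $\mathcal G:=\sum_{j\ge0}J^j$. All entries of $\mathcal G$ are finite, since $J(0,x)\mathcal G(x,y)J(y,0)\le\mathcal G(0,0)$. The function $\bar v:=v+\mathcal G(1_FJv)$ satisfies $\bar v-J\bar v=v-Jv+1_FJv>0$ everywhere. Choose $C$ with $Cu\ge\bar v$ on $F$, and put $h:=\min\{\bar v,Cu\}$. On $F$ we have $Jh\le J\bar v<\bar v=h$. Off $F$ we have $Jh\le\min\{J\bar v,CJu\}<h$. Finally $\bar v\ge v\ge Cu$ for large $x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{order}]
Direct summation gives $K^2(0,0)=\exp\{g(0)/e-2\eta_\lambda\}$, which proves \eqref{rhobound}.

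(a) If $\tl=\infty$, then $\eta_\Al>\eta_\Hy$, so the right-hand side of \eqref{rhobound} is positive for all large $\lambda$. By (p-i), $\ls<\infty$. The map $\lambda\mapsto\Ex_\lambda$ is a sum of positive exponential functions, hence convex and lower semicontinuous. Thus $\Ex_{\ls}\le1$. For $0<\lambda<1$ the inequality between arithmetic and geometric means gives $K1<1$, so $\Ex_\lambda<1$ by (p-ii). Convexity extends this to $]0,\ls[$. The last claim follows from (p-i).

(b) Let $a_\Al>0$. For $\lambda=1$ and $p=a_\Al$ we have $g(x)=x+\eta_\lambda=z+p$. Theorem \ref{hardy} and (p-ii) give $\Ex_1<1$. Since $\tl>1$, both claims of (b) follow once we show that $\ls<\tl$ and $\Ex_{\ls}<1$ are incompatible.

Assume both. Then $\nu_{\ls}>0$, so at $\lambda=\ls$ we have $\Xi(\theta)<0$ for $\theta:=-a_{\ls}$. Lemmas \ref{expand} and \ref{patch}, with $r=1$, $u=u_{\theta,0}$ and $v=u_{\theta,1}$, give $h$ with $K_{\ls}h<h$. By the uniformity in Lemma \ref{expand}(a), there is $R$ such that $K_\lambda h(x)<h(x)$ for all $x>R$ and all $\lambda$ near $\ls$. For $x\le R$ the same holds by continuity in $\lambda$. So $\Ex_\lambda<1$ for some $\lambda\in\,]\ls,\tl[$, a contradiction.

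(c) If $a_\Al\le0$, then $\ls=\tl=1$. Let $0<a_\Al<a_\Hy$ and $\lambda=\tl$. With $q:=a_\Al+a_\Hy$ we find $p:=a_\lambda=a_\Al a_\Hy/q$, so that $q\ge4p$. Put $z=x+\frac12$. Differentiating $\av{\log(1+as)}$ in $s$, we obtain
\[
\log\frac{g(x)}z=\int_0^{1/z}\frac{p+a_\Al a_\Hy s}{(1+a_\Al s)(1+a_\Hy s)}\,ds
=\int_0^{1/z}\frac{p\,ds}{1+ps\cdot\frac{qs}{1+qs}} .
\]
The last integrand decreases in $q$. For $q=4p$ it equals $\frac{2p}{1+2ps}-\frac p{(1+2ps)^2}$. Therefore
\[
g(x)\ \le\ (z+2p)\,e^{-p/(z+2p)}\ \le\ z+p+\frac{p^2}{2(z+2p)} .
\]
As $x+\eta_\lambda=z+p$, Theorem \ref{hardy} gives $Kh_p<h_p$. So $\Ex_{\tl}<1$ and $\ls=\tl$.

(d) The remaining claims follow from (a), (b), (p-i) and the definition of $\tl$.
\end{proof}

\subsection{Proofs of Section \ref{sec4}}\label{appC}

For a regular function $h$, define the stochastic kernel
\[
Q(x,y):=\frac{K(x,y)h(y)}{Kh(x)}=P(N_{g(x)}=y)\,\frac{h(y)}{\widehat h(g(x))}.
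\]
In this subsection $X$ denotes the $Q$-chain, and $n=\lfloor mt\rfloor$. Formula \eqref{pathsum} becomes
\begin{equation}\label{rep}
\Hm=E\big[W^{(m)}\,\Pi^{(m)}\big],\qquad
W^{(m)}:=\frac{h(X_0)}{h(X_n)}\,G^{(m)},\qquad
\Pi^{(m)}:=\prod_{k=0}^{n-1}\frac{Kh(X_k)}{h(X_k)} .
\end{equation}
On $\PEI$ we only use $h\equiv1$, for which $Q=K$ and $\vartheta\equiv0$.

\begin{lem}\label{chain}
Let $h$ be $\theta$-regular, and put $\eta':=\eta_\lambda+\theta$.

\noindent (a) Let $L_m\to L$ and $X_0=O(m)$. If the solution of \eqref{ric} exists on $[0,t]$, then
\[
\limsup_{m\to\infty}E\exp\Big\{-r\,\frac{X_n}m-\frac{L_m}{2m^2}\sum_{k=1}^nX_k\Big\}<\infty .
\]
(b) Let $X_0/m\to y_0$. If $0<\eta'<\frac12$, assume that $Q$ is not positive recurrent. Then $(X_{\lfloor ms\rfloor}/m)_{s\le t}$ converges weakly to $\mathbf P^{\eta'}$.
\end{lem}

\begin{proof}
By Lemma \ref{expand}(b), uniformly in $x\in\N_0$ and $|s|\le1$,
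\begin{equation}\label{mgf}
\log E_xe^{sX_1}=g(x)(e^s-1)+\int_0^s\vartheta(g(x)e^v)\,dv=x(e^s-1)+O(|s|).
\end{equation}

(a) Put $\psi_0:=r$, $s_k:=-\psi_k/m-L_m/(2m^2)$ and $\psi_{k+1}:=-m(e^{s_k}-1)$. On bounded sets, $\psi_{k+1}=\psi_k+(L_m-\psi_k^2)/(2m)+O(m^{-2})$. This is a consistent Euler scheme for \eqref{ric}, so $\max_{k\le n}|\psi_k|$ stays bounded as $m\to\infty$. By \eqref{mgf} and backward induction, the expectation is at most $\exp\{-\psi_nX_0/m+C\sum_{k<n}|s_k|\}$, which is bounded.

(b) The drift $d(x):=E_xX_1-x=g(x)-x+\vartheta(g(x))$ is bounded and tends to $\eta'$. By \eqref{mgf}, the moment generating function of $(X_1-x)/\sqrt{x+1}$ is bounded on $[-1,1]$, uniformly in $x$, and tends to $e^{s^2/2}$. So the variance of $X_1$ is $x(1+o(1))$, and its fourth central moment is $O((x+1)^2)$. By induction, $EX_k^2\le Cm^2$ for $k\le n$.

Write $X_{\lfloor ms\rfloor}/m=X_0/m+B^{(m)}_s+U^{(m)}_s$, where $B^{(m)}_s:=m^{-1}\sum_{k<\lfloor ms\rfloor}d(X_k)$ and $U^{(m)}$ is a martingale. By the above bounds, $B^{(m)}$ and the predictable bracket of $U^{(m)}$ are $C$-tight. Moreover $U^{(m)}_t$ is bounded in $L^4$, and the expected sum of the fourth powers of the jumps is $O(1/m)$. Hence the pair is $C$-tight (cf.\ \cite[Theorem VI.4.13]{JS}). Every limit point has the form $Y=y_0+B+U\ge0$. Here $U$ is a continuous martingale with bracket $\int_0^\cdot Y_s\,ds$, and $B$ is Lipschitz with $B'=\eta'$ on $\{s:Y_s>0\}$. By uniqueness for the SDE, it remains to identify the behaviour at zero.

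If $\eta'\ge\frac12$, then $Y$ solves the SDE up to $T$, so $T=\infty$.

If $0<\eta'<\frac12$, the assumption gives, for each $y$,
\[
\sup_x\frac1n\sum_{k<n}Q^k(x,y)\le\frac1n\sum_{k<n}Q^k(y,y)\to0 .
\]
Since $d$ is bounded and tends to $\eta'$, we get $B_s=\eta's$.

If $\eta'\le0$, let $l^a_s$ be the local time of $Y$, right-continuous in $a$. The occupation formula gives $\int_0^\infty a^{-1}l^a_s\,da\le s$, so $l^0_s=0$. As $Y\ge0$, we also have $l^0_s=2\int_0^s1_{\{Y=0\}}\,dB$ \cite[Theorem VI.1.7]{RY}. Hence $B_s=\eta'\int_0^s1_{\{Y_v>0\}}\,dv$. So $Y$ is a nonnegative supermartingale and is absorbed at zero.
\end{proof}

At the critical order the function $h$ is not explicit, and its regularity has to be proved.

\begin{lem}\label{harm}
On $\PDI$, let $1<\lambda\le\tl$ and $\Ex_\lambda=1$. Then the function $h$ of (p-iii) is $\theta^-$-regular. If $\nu<1$, then $Q$ is not positive recurrent.
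\end{lem}

\begin{proof}
Write $\theta=\theta^-$. The kernel $Q(x,y)=K(x,y)h(y)/h(x)$ is recurrent, and $Q(u/h)=(Ku)/h$. Put
\[
u_0:=u_{\theta,0},\qquad u_1:=u_{\theta-1,0},\qquad u_2:=u_{\theta,1/2},\qquad w_i:=u_i/h .
\]
By Lemma \ref{expand}(a), $Ku_0-u_0=O(x^{\theta-2})$ and $Ku_1-u_1\sim\frac{1+\nu}2x^{\theta-2}$. Also $Ku_2<u_2$ for large $x$, because the square bracket there equals $-\nu/(4\ell)-1/(8\ell^2)$. Hence there are $C_0$ and a nonempty finite set $F$ such that, off $F$,
\begin{itemize}
\item $C_0w_1+w_0$ and $C_0w_1-w_0$ are $Q$-subharmonic;
\item $w_2$ and $\bar w:=\max\{w_0-C_0w_1,\,w_0/2\}$ are $Q$-superharmonic.
\end{itemize}
For the last claim, note that $h\bar w$ differs from $u_0-C_0u_1$ at only finitely many points.

\emph{Step 1: $c\le w_0\le C$.} The entrance time $\tau_F$ of $F$ is a.s.\ finite. Optional stopping and Fatou's lemma give $w_0\ge\bar w\ge\min_F\bar w>0$. For $\varepsilon>0$, the function $w_0+C_0w_1-\varepsilon w_2$ is subharmonic off $F$. It is negative for large $x$, hence bounded above. By optional stopping it is at most $\max_F(w_0+C_0w_1)$. Now let $\varepsilon\downarrow0$.

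Thus $Q(x,y)$ is comparable to $P(N_{g(x)}=y)\,u_0(y)/u_0(x)$, uniformly in $x$ and $y$. Using Stirling's formula for the second bound, we obtain for each $b>0$ and all large $R$
\begin{equation}\label{local}
E_x(X_1-x)^2\le C(x+1),\qquad Q(x,y)\ge\frac{c_b}{\sqrt R}\quad\text{for }x,y\in[R-b\sqrt R,R].
\end{equation}

\emph{Step 2: a minorization.} Let $R$ be a large integer, $x\ge R$, and $\tau:=\min\{k\ge0:X_k\le R\}$. For $x>R$, the law of $X_\tau$ is a mixture of the laws $Q(x',\cdot)$, $x'>R$, each conditioned on $[0,R]$. Since $g(x')\ge g(R)$, the ratio $Q(x',y)/Q(R,y)$ is nondecreasing in $y$. So each of these laws stochastically dominates $Q(R,\cdot)$ conditioned on $[0,R]$. By \eqref{local}, $Q(R,[0,R])\ge c$. Therefore, uniformly in $x\ge R$,
\begin{equation}\label{over}
E_x(R-X_\tau)^2\le CR,\qquad E_x(R-X_{\tau+1})^2\le CR .
\end{equation}
By Chebyshev's inequality there is $b$, independent of $R$ and $x$, with $P_x(X_\tau\ge R-b\sqrt R)\ge\frac12$. By \eqref{local}, the laws of $X_{\tau+1}$ for all starting points $x\ge R$ then have a common part of mass $\delta\in\,]0,1[$, with $\delta$ independent of $R$.

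\emph{Step 3: regularity.} Optional stopping for the bounded functions $C_0w_1\pm w_0$, together with \eqref{over}, gives
\[
|w_0(x)-E_xw_0(X_\tau)|\le C_0E_xw_1(X_\tau)\le C\,E_x(X_\tau+2)^{-1}\le C/R .
\]
Since $|Qw_0(y)-w_0(y)|\le C(y+2)^{-2}$ for all $y$, also $|w_0(x)-E_xw_0(X_{\tau+1})|\le C/R$.

Let $\omega(R)$ be the oscillation of $w_0$ on $[R,\infty[$, and put $\gamma:=1-\delta/2$. By \eqref{over}, $P_x(X_{\tau+1}<\gamma R)\le C/R$. Cancelling the common part found in Step 2, we get
\[
\omega(R)\le(1-\delta)\,\omega(\gamma R)+C/R .
\]
As $\omega(R)=\omega(\lceil R\rceil)$ and $\omega$ is nonincreasing, this holds for all large real $R$. Since $(1-\delta)/\gamma<1$, iteration shows that $R\,\omega(R)$ is bounded. With Step 1 we conclude $w_0(x)=c+O(1/x)$ for some $c>0$. So $h$ is $\theta$-regular.

\emph{Step 4: null recurrence.} Let $\nu<s<1$. Then $\Xi(\theta+s)=\frac12s(s-\nu)>0$. So $w:=u_{\theta+s,0}/h$ is subharmonic off $F$, after enlarging $F$, and $w$ is comparable to $(x+2)^s$. Fix $x$ with $w(x)\ge1+\max_Fw$. Optional stopping gives $E_x[w(X_j);\tau_F>j]\ge1$ for all $j$. Lemma \ref{chain}(a), with $t=1$, $L=0$ and $r=-1$, gives $E_xe^{X_j/j}\le C$ for large $j$. Hence $E_x[w(X_j);X_j>j\log j]\le Cj^{s-1}\log j\to0$. It follows that $P_x(\tau_F>j)\ge c\,(j\log j)^{-s}$ for large $j$, so $E_x\tau_F=\infty$.
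\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If $\Hd=\infty$, then $\lambda>1$ and \eqref{lsc} gives the assertion. By Proposition \ref{propdiff} we may thus assume $\lambda\le\tl$ and $t<t_\lambda$.

\emph{Step 1: uniform integrability.} Suppose that $h$ is $\theta$-regular with $\theta<0$, or that $h$ is eventually constant. Then $h(X_0)/h(X_n)\le C(1+X_n/m)^{C}$. For $\varepsilon>0$ this gives
\[
\big(W^{(m)}\big)^{1+\varepsilon}\le C_\varepsilon\exp\Big\{-\big((1+\varepsilon)\kappa_\lambda-\varepsilon\big)\frac{X_n}m-\frac{(1+\varepsilon)L^{(m)}}{2m^2}\sum_{k=1}^nX_k\Big\}.
\]
For $(r,L)=(\kappa_\lambda,L_\lambda)$, equation \eqref{ric} has the solution $2D'/D$ on $[0,t]$. So it is solvable on $[0,t]$ for all nearby $(r,L)$ as well. By Lemma \ref{chain}(a), for small $\varepsilon$,
\begin{equation}\label{ui}
\limsup_{m\to\infty}E\big(W^{(m)}\big)^{1+\varepsilon}<\infty .
\end{equation}

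\emph{Step 2: the constellation $\PEI$.} Take $h\equiv1$. Then $\Pi^{(m)}=1$, and $X$ is a critical GWI whose rescaling converges to $\mathbf P^{\eta_\lambda}$. By \eqref{rep} and \eqref{ui}, $\Hm\to\Phi(0)=\Hd$. From now on we work on $\PDI$.

\emph{Step 3: the case $\Ex_\lambda<1$.} For $\theta=\theta^+$, the square bracket in Lemma \ref{expand}(a) equals $\frac{\nu s}{2\ell}+\frac{s(s-1)}{2\ell^2}$. So Lemma \ref{patch} applies with $r=1$ and
\[
(u,v)=(u_{\theta^+,-2},\,u_{\theta^+,-1})\ \text{ if }\nu>0,\qquad
(u,v)=(u_{\theta^+,1/3},\,u_{\theta^+,2/3})\ \text{ if }\nu=0 .
\]
It yields a $\theta^+$-regular $h$ with $Kh\le h$ and $Kh(x)/h(x)=1+o(1/x)$. By Lemma \ref{chain}(b), the rescaled chain converges to $\mathbf P^{(1+\nu)/2}$, under which $\min_{s\le t}Y_s>0$. Hence $\Pi^{(m)}\le1$ tends to $1$ in probability, and $W^{(m)}$ converges in law to $(Y_t/y_0)^{-\theta^+}G$.

If $\lambda>1$, then $\theta^+<0$, and \eqref{ui} gives $\Hm\to\Phi(\theta^+)=\Hd$. If $\lambda<1$, Fatou's lemma gives $\liminf_m\Hm\ge\Hd$, and \eqref{lsc} gives the reverse inequality.

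\emph{Step 4: the case $\Ex_\lambda=1$.} Here $\lambda=\ls>1$. Take $h$ from Lemma \ref{harm}, so that $\Pi^{(m)}=1$. Lemma \ref{chain}(b) applies with $\eta'=(1-\nu)/2$. Since $\theta^-<0$, we have $h(X_0)/h(\lfloor my\rfloor)\to(y/y_0)^{-\theta^-}$ uniformly on compact subsets of $[0,\infty[$. So $W^{(m)}$ converges in law to $(Y_t/y_0)^{-\theta^-}G$, and \eqref{ui} gives $\Hm\to\Phi(\theta^-)$. This value is given by \eqref{minus}.

Under the assumptions of (b) we have $\nu>0$, hence $\ls<\tl$, and so $\Ex_\lambda=1$ by Theorem \ref{order}(b). Since $\Ex_\lambda\le1$ for all $\lambda\le\ls$, parts (b) and (c) are proved.

\emph{Step 5: the case $\ls<\lambda\le\tl$.} Here $\rho_\lambda>1$. For $r>\rho_\lambda$, Lemma \ref{patch} with $u=u_{0,0}$ and $v=u_{0,1}$ gives an eventually constant $h$ with $Kh<rh$. By \eqref{rep} and \eqref{ui}, $\Hm\le Cr^n$ for large $m$.

Conversely, let $1<r<\rho_\lambda$. Choose $j$ and $R$ such that the $j$-step paths from $0$ to $0$ within $[0,R]$ have total $K$-weight at least $r^j$. Put $i:=\lfloor\sqrt{x_0}\rfloor$. Restrict \eqref{pathsum} to the paths which satisfy $x_k=(i-k)^2$ for $1\le k\le i$, then run through $\lfloor(n-i)/j\rfloor$ such loops, and then stay at $0$. On these paths all $x_k$ are $O(m)$, so $G^{(m)}\ge c$. Each of the first $i$ steps has size $O(\sqrt{x_{k-1}})$, and hence $K$-weight at least $c/\sqrt m$ by Stirling's formula. Therefore
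\[
\Hm\ \ge\ r^n\exp\{-C\sqrt m\,\log m\}.
\]
Letting $r$ tend to $\rho_\lambda$ from either side proves (a).
\end{proof}

\subsection{Proof for Section \ref{sec5}}\label{appD}

\begin{proof}[Proof of Theorem \ref{kl}]
Write $I^{(m)}$ and $\widetilde I$ for the two relative entropies. Lower semicontinuity gives $\liminf_mI^{(m)}\ge\widetilde I$.

On $\PDI$ with $\eta_\Al<\frac12$, we have $\tP_{\Al,t}\not\ll\tP_{\Hy,t}$, so $\widetilde I=\infty$. On $\PDI$ with $\eta_\Al=\frac12$, formula \eqref{gir} shows that the log-likelihood ratio is $\frac12a_\Hy^2\int_0^tds/Y_s$ plus a $\tP_{\Al,t}$-integrable term. The density of $Y_s$ then has a positive limit at zero, so again $\widetilde I=\infty$.

In all other cases $\ls>1$. Moreover $t<t_\lambda$ for $\lambda$ near $1$, because $D(s)=e^{\kappa_\Al s/2}$ at $\lambda=1$. For such $\lambda\in\,]1,\ls[$, Jensen's inequality and Theorem \ref{main}(c) give
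\[
\limsup_{m\to\infty}I^{(m)}\le\lim_{m\to\infty}\frac{\log\Hm}{\lambda-1}=\frac{\log\Hd}{\lambda-1}<\infty .
\]
Being finite for some $\lambda>1$, the right-hand side tends to $\widetilde I$ as $\lambda\downarrow1$ \cite[Theorem 5]{EH}.
\end{proof}

\end{document}
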